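# Cloud K-SVD on a Fixed Communication Budget: Exact Recovery and a Sharp Consensus Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what cloud K-SVD converges to when its numbers of power method and consensus iterations are held fixed and dictionary learning runs indefinitely. With one power iteration, its only possible nondegenerate limits are exact sparse factorizations of the data. Near such a factorization there need be no error floor, further power iterations have no first-order effect, and convergence is governed by a threshold on the number of consensus iterations. For every symmetric weight matrix with second-largest eigenvalue modulus $\lambda\in(0,1)$ and every sparsity level of at least two, the worst-case threshold is $\log(1/\mu)/(2\log(1/\lambda))+O(1)$, where $\mu$ measures the conditioning of the pooled data. Above it, all sites converge linearly to the dictionary from nearby starts, however the samples are distributed. Below it, the network can be repelled from a dictionary that every site would recover on its own. Finally, the paper shows that moving one normalization from the sites to the edges removes the threshold, so that one exchange per atom suffices on every connected network.

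**Index Terms.** Consensus averaging, dictionary learning, exact recovery, K-SVD, power method, stability.

## I. Introduction

When data cannot be pooled, the cost of learning a dictionary is largely a cost in messages. The cloud K-SVD algorithm of Raja and Bajwa [1] spends these messages in three nested loops. It runs $T_d$ dictionary learning iterations, updates each of the $K$ atoms with $T_p$ power iterations, and approximates each matrix–vector product with $T_c$ consensus iterations. The analysis in [1] makes the inner loops accurate enough to follow the trajectory of centralized K-SVD [2]. It calls for $T_p$ of order $T_dK$ and $T_c$ of order $T_p$ mixing times, hence at least of order $(T_dK)^3$ communication rounds. On a small example in [1], this prescription gives $T_p\approx16{,}000$, whereas the simulations there use between two and five power iterations.

In this paper, we take the limits in the opposite order: $T_p$ and $T_c$ stay fixed while $T_d\to\infty$. Cloud K-SVD is then a random dynamical system in its own right, and we ask where it goes. The distributed power method has an error floor for fixed $T_c$ [1], so one might expect the sites to settle near a K-SVD solution with a small bias. We find instead that they can converge to the true dictionary exactly, and that they can also be driven away from it.

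### A. Our Contributions

Our first contribution determines, on every network with symmetric weights, how much consensus exact recovery requires. Let $\lambda$ be the contraction factor of one consensus iteration and $\mu$ the conditioning of the pooled data. Up to factors depending on the network size and the sparsity, the condition $\lambda^{T_c}\lesssim\sqrt\mu$ is sufficient for local linear convergence and necessary in the worst case (Theorem 1). It involves neither $T_p$, nor $T_d$, nor the target accuracy. For well-conditioned data with fixed sparsity on a fixed network, accuracy $\epsilon$ therefore costs $O(K\log(1/\epsilon))$ rounds. In the examples that prove necessity, each site would succeed without its neighbors, so the failure is caused by collaboration.

Our second contribution is a modified update that sends messages of the same size and converges locally with a single exchange per atom on every connected network (Theorem 2). Our third contribution concerns arbitrary data and initializations: with $T_p=1$, cloud K-SVD almost surely has no nondegenerate limits other than exact factorizations (Theorem 3).

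### B. Relationship to Previous Work

The tracking theorem of [1] uses lasso coding and does not require sparse data, so its hypotheses differ from ours. It does not assert recovery of a dictionary. Among later distributed methods, [3] reaches stationary points of a regularized objective at a sublinear rate. The method of [4] learns complete dictionaries and approaches its centralized counterpart linearly, given suitably many consensus iterations. The method of [5] converges linearly, but it uses a server and assumes that every client has a linearly convergent algorithm for its own data. Our guarantee covers overcomplete dictionaries, uses no server, and assumes nothing about the data of an individual site. We know of no earlier matching necessary condition on consensus for a dictionary learning algorithm.

In the centralized setting, local convergence of alternating minimization is proved in [6], [7], with larger basins of attraction than ours. A single warm-started power iteration per atom is the approximate K-SVD of [8]. Faster decentralized eigensolvers [9], [10] could shorten the inner loops of cloud K-SVD, but solving each eigenproblem to a given accuracy still has a cost that grows with that accuracy.

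Several of our ingredients have precedents. Plain decentralized gradient methods are exact when the local objectives share a minimizer [11], and splitting iterates into an average and a disagreement is standard in that literature. Mixing that is not doubly stochastic is known to reweight the local objectives [12]. Our instability arises because each atom receives a different reweighting. Our energy estimates follow the usual pattern for block coordinate descent [13]. The proof of Theorem 2 is related to the penalty interpretation of decentralized gradient descent [14], and its pairwise weights are those of Barker's acceptance rule [15].

### C. Notation and Paper Organization

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The columns of $D$ indexed by $I$ form $D_{|I}$. The orthogonal projector onto the complement of their span is $\Pi_I$, and $\Pi_k=\Pi_{\{k\}}$.

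Sec. II formulates the problem and Sec. III describes the algorithms. Sec. IV states the results, Sec. V works through an example, and Sec. VI concludes. The proofs are in the appendices.

## II. Problem Formulation

There are $N$ sites joined by a connected graph. The weight matrix $W=(w_{ij})$ is symmetric, nonnegative, doubly stochastic, and supported on the edges and self-loops of the graph. We assume
$$\lambda:=\|W-\mathbf 1\mathbf 1^{\mathsf T}/N\|<1 .$$
Write $P=(p_{ij})=W^{T_c}$, so that $|Np_{ij}-1|\le N\lambda^{T_c}$.

The samples are $y_1,\dots,y_S\in\mathbb R^n$ with $n\ge2$, and sample $s$ is stored at site $i(s)$. The allocation is arbitrary, and a site may hold no samples. After iteration $t$, site $i$ has a dictionary $\widehat D_i^{(t)}$ with unit columns $\widehat d^{(t)}_{ik}$, $k=1,\dots,K$. As in [1], its distance from a dictionary $D=[d_1\cdots d_K]$ is measured through projectors:
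$$\varepsilon_t=\max_{i,k}\big\|\widehat d_{ik}^{(t)}\widehat d_{ik}^{(t)\mathsf T}-d_kd_k^{\mathsf T}\big\| .$$
We call $D$ *attracting* if, for every $r>0$, every common initialization sufficiently close to $D$ gives $\sup_t\varepsilon_t\le r$ and $\varepsilon_t\to0$ with probability at least $1-r$. Our goal is to find the budgets $(T_p,T_c)$ for which the dictionary that generated the data is attracting.

## III. Cloud K-SVD on a Fixed Budget

### A. The Original Algorithm

An iteration of [1, Algorithm 1] starts with sparse coding. Each site computes, for each of its samples,
$$\widetilde x_s\in\arg\min_{\|x\|_0\le T_0}\|y_s-\widehat D_{i(s)}x\|,\qquad r_s=y_s-\widehat D_{i(s)}\widetilde x_s .$$
The following steps are then performed for $k=1,\dots,K$.

1. For each of its samples with $\widetilde x_{ks}\ne0$, site $i$ forms $e_s=r_s+\widetilde x_{ks}\widehat d_{ik}$. Let $M_i$ be the sum of $e_se_s^{\mathsf T}$ over these samples.
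2. All sites set $q_i=q$, where $q$ is a fresh common vector drawn uniformly from the unit sphere. They then repeat $T_p$ times the simultaneous update
$$q_i\leftarrow\frac{\sum_jp_{ij}M_jq_j}{\|\sum_jp_{ij}M_jq_j\|}.$$
3. Site $i$ sets $\widehat d_{ik}\leftarrow q_i$, and $r_s\leftarrow e_s-q_i\langle q_i,e_s\rangle$ for the samples in Step 1.

If a vector to be normalized is zero, the previous iterate is kept. We omit the sign alignment of [1], which affects neither the residuals nor $\varepsilon_t$.

### B. Edge Normalization

Fix $\beta>0$. The *edge-normalized* algorithm replaces Step 2 by a single exchange. Site $i$ sends $v_i=(M_i+\beta\widehat d_{ik}\widehat d_{ik}^{\mathsf T})q$ to its neighbors and takes $q_i$ to be the unit vector along
$$\sum_jw_{ij}\frac{v_i+v_j}{\|v_i+v_j\|}.$$
The term in $\beta$ lets a site relay atoms that its own samples do not use.

## IV. Analysis of Cloud K-SVD on a Fixed Budget

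### A. Preliminaries

Except in Theorem 3, we assume the following properties of the pooled data.

**[A1]** We have $y_s=Dx_s+\xi_s$, where $D$ has unit columns, $\|\xi_s\|\le\sigma$, and the support $I_s$ of $x_s$ has size $T_0$. Each set $\omega_k=\{s:k\in I_s\}$ is nonempty. We write
$$c_{ik}=\sum_{s:\,i(s)=i}x_{ks}^2,\qquad c_k=\sum_ic_{ik}.$$

**[A2]** For some $\sigma_*>0$, we have $\|Dx\|\ge\sigma_*\|x\|$ whenever $\|x\|_0\le2T_0$.

**[A3]** For $\bar\Delta=(\delta_1,\dots,\delta_K)$ with $\delta_k\perp d_k$, let $H(\bar\Delta)=\sum_s\|\Pi_{I_s}\sum_kx_{ks}\delta_k\|^2$. The *conditioning*
$$\mu=\min_{\bar\Delta\ne0}\frac{H(\bar\Delta)}{\sum_kc_k\|\delta_k\|^2}$$
is positive.

Property A2 makes the sparse codes unique. Property A3 says that no infinitesimal motion of the atoms can be absorbed by the coefficients. Moving a single atom shows that $\mu\le1$. We let $L$ be the largest of $n$, $K$, $S$, $1/\sigma_*$, $1/\mu$, and the numbers $|x_{ks}|^{\pm1}$ with $k\in I_s$.

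### B. Main Results

**Theorem 1 (Consensus Threshold).**

(a) *Assume A1–A3 and*
$$\lambda^{T_c}\le\frac{\sqrt\mu}{60NT_0^3}.\tag{1}$$
*Put $\theta=\mu/(16T_0^2)$. There is a constant $C$, at most a fixed power of $L$, such that for every $T_p\ge1$ and all initial dictionaries, with probability at least $1-C(\varepsilon_0+\sigma T_d)$,*
$$\varepsilon_t\le C\big((1-\theta)^t\varepsilon_0+\sigma\big)\quad\text{for all }t\le T_d .\tag{2}$$
*When $\sigma=0$, one may take $T_d=\infty$.*

(b) *For every $T_0\ge2$ there is $c>0$ with the following property. For any $W$ and $T_c$ with $0<N\lambda^{T_c}\le1/2$, there is a noiseless instance with $K>n$, satisfying A1–A3, such that:*

- *$\mu\ge c\lambda^{2T_c}$.*
- *The data of each site alone satisfy A1–A3.*
- *$D$ is not attracting for any $T_p$. More precisely, there is $C$ such that for every $T_p$, every $r>0$, almost every $\bar\Delta$, and all sufficiently small $\epsilon>0$, the common initialization with $\Pi_k\widehat d_{ik}=\epsilon\delta_k$ and $\langle \widehat d_{ik},d_k\rangle>0$ gives $\sup_t\varepsilon_t>r$ with probability at least $1-Cr$.*

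Part (a) with $N=1$ shows that, in the instances of part (b), $D$ is attracting for every isolated site and also for the pooled data.

Let $T_c^*(\mu)$ be the least $T$ such that $D$ is attracting for all $T_c\ge T$ and all noiseless instances that satisfy A1–A3 with sparsity $T_0$ and conditioning at least $\mu$.

**Corollary 1.** *Fix $T_0\ge2$, $T_p\ge1$, and $W$ with $\lambda>0$. As $\mu\to0$,*
$$T_c^*(\mu)=\frac{\log(1/\mu)}{2\log(1/\lambda)}+O(1),$$
*where the bounded term depends only on $W$ and $T_0$.*

The upper bound is (1). For the lower bound, apply part (b) with the largest $T_c$ satisfying $c\lambda^{2T_c}\ge\mu$.

Random sparse data are well conditioned, as the next statement shows.

**Corollary 2.** *Suppose $D$ satisfies A2 with $\sigma_*^2\ge1/2$, and $T_0\|D\|^2\le K/4$. Let the $x_s$ be independent, with uniformly random supports and independent uniform $\pm1$ entries on them. With probability at least $1-2nKe^{-S/(16K)}$, every atom is used and $\mu\ge1/8$. On this event, Theorem 1(a) applies to every allocation of the samples with $T_p=1$ and $T_c=O(\log(2NT_0)/(1-\lambda))$.*

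Thus $O(K\log(nK))$ samples in the whole network suffice, even if every site holds just one. The next result shows that the threshold is caused by the way messages are combined.

**Theorem 2 (One Exchange per Atom).** *Assume A1–A3, and put*
$$\chi=\Big(1+\frac{\max_{i,k}c_{ik}}{\beta}\Big)\Big(1+\frac{N\beta}{\min_kc_k}\Big).$$
*For every $W$ and $\beta>0$, the edge-normalized algorithm satisfies (2) with probability at least $1-C(\varepsilon_0+\sigma T_d)$, where*
$$\theta=\frac{\mu(1-\lambda)}{52\chi T_0^3}$$
*and $C$ depends only on $D$, the codes, their allocation, $W$, and $\beta$.*

If all $c_{ik}$ are comparable to $\beta$, then $\chi=O(1)$. Our last main result explains why exact factorizations are the right objects to study on a fixed budget.

**Theorem 3 (No Spurious Limits).** *Let the data and the initial dictionaries be arbitrary. Run the original algorithm with $T_p=1$, and suppose all $p_{ij}>0$. Almost surely, the following holds. If each $\widehat D_i^{(t)}$ converges, up to column signs, to a matrix of rank $n$ in which every $T_0$ columns are independent, then these limits agree up to signs, and every sample is an exact combination of at most $T_0$ of their columns.*

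*Remark 1.* Theorems 1(a) and 2 use only that sparse coding near $D$ returns the true support with least-squares coefficients. Orthogonal matching pursuit with $T_0$ steps does so when the coherence of $D$ is below $1/(2T_0-1)$, because the finitely many strict inequalities behind its exact recovery [16] survive small perturbations. The constant $C$ then also depends on their margin.

### C. Roadmap to Theorem 1

Choose signs so that $\langle\widehat d_{ik},d_k\rangle\ge0$, and put $\delta_{ik}=\Pi_k\widehat d_{ik}$. Let $\Delta=(\delta_{ik})$ and $|\Delta|=\max_{i,k}\|\delta_{ik}\|$, so that $\varepsilon_t=|\Delta^{(t)}|$. Define
$$\pi_{ik}=\sum_jp_{ij}c_{jk}.$$
The *linear sweep* starts from
$$r_s=-\Pi_{I_s}\sum_kx_{ks}\delta_{i(s)k}\tag{3}$$
and performs, for $k=1,\dots,K$,
$$a_{ks}=\Pi_kr_s+x_{ks}\delta_{i(s)k}\qquad(s\in\omega_k),\tag{4}$$
$$\delta'_{ik}=\pi_{ik}^{-1}\sum_{s\in\omega_k}p_{i,i(s)}x_{ks}a_{ks},\tag{5}$$
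$$r_s\leftarrow a_{ks}-x_{ks}\delta'_{i(s)k}\qquad(s\in\omega_k).\tag{6}$$
We write its output as $\Delta'=\Lambda\Delta$. For the edge-normalized algorithm, put $m_{ik}=c_{ik}+\beta$ and replace (5) by
$$\delta'_{ik}=\sum_jw_{ij}\frac{m_{ik}g_{ik}+m_{jk}g_{jk}}{m_{ik}+m_{jk}},\qquad m_{ik}g_{ik}=\beta\delta_{ik}+\sum_{s\in\omega_k:\,i(s)=i}x_{ks}a_{ks}.\tag{7}$$

In a *$\phi$-forced* sweep, arbitrary vectors of norm at most $\phi$ are added whenever $r_s$, $a_{ks}$, or $\delta'_{ik}$ is computed. Those added to $a_{ks}$ and $\delta'_{ik}$ are orthogonal to $d_k$. A *sweep bound* is a number $G\ge1$ such that all these variables have norm at most $G(|\Delta|+\phi)$ in every $\phi$-forced sweep. One always exists, by linearity.

The first step shows that $\Lambda$, which does not involve $T_p$, describes the algorithm to first order.

**Theorem 4 (Linearization).** *Suppose all $p_{ij}>0$, and let $G$ be a sweep bound. For one iteration, let $\zeta$ be the largest of the $K$ numbers $1/|\langle q,d_k\rangle|$, where $q$ is the vector drawn for atom $k$. There is $C_0\ge1$, at most a fixed power of $LG$ and independent of $T_p$, such that $(|\Delta|+\sigma)\zeta\le1/C_0$ implies that the new error $\Delta'$ satisfies*
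$$|\Delta'-\Lambda\Delta|\le C_0(\sigma+|\Delta|^2\zeta).$$
*The same holds for the edge-normalized algorithm with any $W$, with $C_0$ depending also on $\beta$.*

It remains to locate the spectrum of $\Lambda$.

**Theorem 5 (Contraction).** *Under (1), there is a sweep bound $G$, at most a fixed power of $L$, for which $|\Lambda^t\Delta|\le G(1-\mu/(8T_0^2))^t|\Delta|$ for all $t\ge0$.*

**Theorem 6 (Expansion).** *Under the hypotheses of Theorem 1(b), there is an instance with $K>n$ that has the first two properties listed there and the following one. For some $\rho>1$, no eigenvalue of $\Lambda$ has modulus $\rho$, and the spectral projector onto the eigenvalues of modulus greater than $\rho$ is nonzero on some $\Delta$ that is the same at all sites.*

The square root in (1) has a simple origin. The consensus error is proportional to $\lambda^{T_c}$ times the current residual. It perturbs an exact block minimization, so it costs only a fraction of order $\lambda^{2T_c}$ of the squared residual, while a sweep removes a fraction of order $\mu$.

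As for expansion, (5) changes $\sum_i\pi_{ik}c_{ik}\delta_{ik}$ by $\sum_s\pi_{i(s)k}x_{ks}\Pi_kr_s$. Atom $k$ therefore descends the local objectives with weights $\pi_{ik}$. These weights depend on $k$, so different atoms pursue different objectives.

## V. Numerical Example

The following figures come from evaluating (3)–(6) directly. Let $d_1,d_2,d_3$ be an orthonormal basis of $\mathbb R^3$ and let $T_0=2$. Site 1 holds $d_1+d_2$ and $d_1\pm d_3$. Site 2 holds $d_1+\frac56d_2$ and $d_2\pm d_3$. Take $w_{11}=w_{22}=5/8$ and $T_c=1$.

The $d_3$-components of $2\delta_{11}-\delta_{12}$ and $\delta_{22}$ evolve autonomously. To four decimals, their transition matrix is
$$\begin{bmatrix}0.7027&-0.8463\\-0.1048&0.7077\end{bmatrix},$$
whose larger eigenvalue is $1.0030$. With exact consensus, the corresponding eigenvalue is $0.9974$. A consensus step that removes three quarters of the disagreement thus turns slow convergence into divergence at a similar speed.

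## VI. Conclusion

On a fixed budget, cloud K-SVD recovers a dictionary exactly from a nearby start once consensus is accurate to about $\sqrt\mu$. This accuracy is necessary in the worst case, and additional power iterations cannot replace it. Edge normalization removes the requirement.

Our recovery results are local, with an inverse-polynomial radius in Theorem 1(a). With noise, they cover horizons of order $1/(C\sigma)$. Theorem 3 rules out spurious limits from any start, but we do not know conditions that guarantee convergence from any start.

## Appendix A: Proof of Theorem 4

In this appendix, $O(\cdot)$ hides a fixed power of $L$, and "small" means below the reciprocal of a sufficiently large fixed power of $L$.

**Lemma 1.** *Let $\epsilon=|\Delta|$. If $\epsilon+\sigma$ is small, then $\widetilde x_s$ has support $I_s$, $\widetilde x_s=x_s+O(\epsilon+\sigma)$, and (3) holds with error $O(\epsilon^2+\sigma)$.*

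*Proof.* Drop the site index. Since $\widehat d_k=d_k+\delta_k+O(\epsilon^2)$,
$$y_s=\widehat Dx_s-\sum_kx_{ks}\delta_k+O(\epsilon^2+\sigma).$$
Optimality of $\widetilde x_s$ gives $\widehat D(\widetilde x_s-x_s)=O(\epsilon+\sigma)$. The matrix $\widehat D$ satisfies A2 with $\sigma_*/2$, so $\widetilde x_s-x_s=O(\epsilon+\sigma)$. This forces the support to be $I_s$. The residual is then the projection of $y_s$ off the span of $\widehat D_{|I_s}$. That projector is $\Pi_{I_s}+O(\epsilon)$ and annihilates $\widehat Dx_s$. ∎

**Lemma 2.** *Suppose the supports are correct and, just before atom $k$ is updated, all $\|\delta_{ik}\|$, $\|r_s\|$, and $|\widetilde x_{ks}-x_{ks}|$ are at most $\epsilon$. If $\epsilon\zeta$ is small, then (4)–(6) hold with $a_{ks}=\Pi_ke_s$ and errors $O(\epsilon^2\zeta)$, uniformly in $T_p$.*

*Proof.* We have $\Pi_ke_s=\Pi_kr_s+\widetilde x_{ks}\delta_{i(s)k}$, which gives (4). Also $\|e_s-x_{ks}d_k\|\le A\epsilon$ for some $1\le A=O(1)$. We claim that, at the start of each power iteration, there is a scalar $\kappa\ne0$, common to all sites, with
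$$|\langle e_s,q_{i(s)}\rangle/\kappa-x_{ks}|\le2A\epsilon\zeta\qquad(s\in\omega_k).\tag{8}$$
Initially this holds with $\kappa=\langle q,d_k\rangle$. Given (8),
$$\frac1{\kappa\pi_{ik}}\sum_jp_{ij}M_jq_j=\frac1{\pi_{ik}}\sum_{s\in\omega_k}p_{i,i(s)}\big(x_{ks}+O(\epsilon\zeta)\big)e_s .$$
Since $\sum_{s\in\omega_k}p_{i,i(s)}\le L^2\pi_{ik}$, the component of this vector along $d_k$ is $1+O(\epsilon\zeta)$. Its orthogonal component is the right side of (5) plus $O(\epsilon^2\zeta)$. The next iterate is therefore $\operatorname{sgn}(\kappa)(d_k+\delta'_{ik}+O(\epsilon^2))$, where $\delta'_{ik}=O(\epsilon)$ satisfies (5) with error $O(\epsilon^2\zeta)$.

The inner product of this iterate with $e_s$ is $\operatorname{sgn}(\kappa)(\langle e_s,d_k\rangle+O(\epsilon^2))$. So (8) holds again, with the same $A$ and with $\operatorname{sgn}\kappa$ in place of $\kappa$. This proves the claim, and (5) for every $T_p$. Finally,
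$$e_s-q_i\langle q_i,e_s\rangle=\Pi_ke_s-x_{ks}\delta'_{ik}+O(\epsilon^2),$$
which is (6). ∎

For the edge-normalized algorithm, regard $\sqrt\beta\,\widehat d_{ik}$ as one more column $e_s$, with coefficient $\sqrt\beta$. The same calculation gives
$$\frac{v_i+v_j}{\|v_i+v_j\|}=\operatorname{sgn}\langle q,d_k\rangle\Big(d_k+\frac{m_{ik}g_{ik}+m_{jk}g_{jk}}{m_{ik}+m_{jk}}+O(\epsilon^2\zeta)\Big),$$
with constants depending also on $\beta$. Averaging and normalizing proves Lemma 2 with (7) in place of (5).

*Proof of Theorem 4.* Choose $\phi=A_0(|\Delta|+\sigma)$, with $1\le A_0=O(1)$, to dominate both errors in Lemma 1. Suppose the actual iteration agrees with a $\phi$-forced sweep until just before atom $k$. Completing that sweep without further forcing shows that the current residuals have norm at most $2G\phi$. By Lemma 2, the next forcing terms are $O(G^2\phi^2\zeta)$, which is at most $\phi$ if $C_0$ is large enough.

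By induction, the whole iteration is a forced sweep whose forcing terms are $O(\sigma+G^2(|\Delta|+\sigma)^2\zeta)$. By linearity, $\Delta'-\Lambda\Delta$ is the output of the sweep with the same forcing and zero input. The sweep bound and $\sigma\zeta\le1$ finish the proof. ∎

## Appendix B: Proof of Theorem 5

We use the following lemma here and in Appendix E.

**Lemma 3.** *Run (3), (4), and (6) without forcing and with arbitrary $\delta'_{ik}\perp d_k$. Let $R^k=[r_1^k\cdots r_S^k]$ be the residual after atom $k$. Then $\|r_s^K\|\ge\|\Pi_{I_s}\sum_kx_{ks}\delta'_{i(s)k}\|$, and*
$$\sum_k\sum_{s\in\omega_k}\|r_s^{k-1}-r_s^0\|^2\le(T_0-1)^2\sum_k\|R^k-R^{k-1}\|_F^2 .$$

*Proof.* The first claim holds because $r_s^K+\sum_kx_{ks}\delta'_{i(s)k}$ lies in the span of $D_{|I_s}$. For the second, each difference on the left is a sum of at most $T_0-1$ increments of $r_s$, and each increment occurs in at most $T_0-1$ differences. ∎

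*Proof of Theorem 5.* Put $\eta=N\lambda^{T_c}\le1/2$ and consider a $\phi$-forced sweep. Split its input in any way as $\delta_{ik}=\bar\delta_k+z_{ik}$, with both terms orthogonal to $d_k$. Split its output as $\delta'_{ik}=\bar\delta'_k+z'_{ik}$, where
$$\bar\delta'_k=c_k^{-1}\sum_{s\in\omega_k}x_{ks}a_{ks}.$$
Write $H=H(\bar\Delta)$ and $Z^2=T_0^2\sum_kc_k\max_i\|z_{ik}\|^2$, and define $H'$ and $Z'$ likewise.

Let $\bar r_s^k$ and $\bar a_{ks}$ be generated by (3), (4), and (6), without forcing, from the common vectors $\bar\delta_k$ and $\bar\delta'_k$. Put $b_{ks}=a_{ks}-\bar a_{ks}$ and $B^2=\sum_k\sum_{s\in\omega_k}\|b_{ks}\|^2$. Projections do not increase norms, so
$$\|b_{ks}\|\le\sum_{l\in I_s}|x_{ls}|\big(2\|z_{i(s)l}\|+\|z'_{i(s)l}\|\big)+2T_0\phi .$$
By Cauchy–Schwarz,
$$B\le2Z+Z'+O(\phi).\tag{9}$$

*Step 1: descent of the common part.* Define
$$h_k=\frac1{c_k}\sum_{s\in\omega_k}x_{ks}\Pi_k\bar r_s^{k-1},\qquad f_k=\frac1{c_k}\sum_{s\in\omega_k}x_{ks}b_{ks},$$
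$$\gamma_k^2=c_k\|h_k\|^2+\sum_{s\in\omega_k}\langle d_k,\bar r_s^{k-1}\rangle^2,\qquad\Gamma^2=\sum_k\gamma_k^2 .$$
Then $\bar\delta'_k-\bar\delta_k=h_k+f_k$ and $\sum_kc_k\|f_k\|^2\le B^2$. For $s\in\omega_k$ we have $\bar r_s^k=\Pi_k\bar r_s^{k-1}-x_{ks}(h_k+f_k)$. On expanding the square, the terms linear in $f_k$ cancel:
$$\|\bar R^k\|_F^2=\|\bar R^{k-1}\|_F^2-\gamma_k^2+c_k\|f_k\|^2 .$$
Moreover, $\|\bar R^k-\bar R^{k-1}\|_F\le\gamma_k+\sqrt{c_k}\|f_k\|$. Lemma 3 now gives
$$H'\le H-\Gamma^2+B^2,\qquad V:=\Big(\sum_k\sum_{s\in\omega_k}\|\bar r_s^{k-1}-\bar r_s^0\|^2\Big)^{1/2}\le(T_0-1)(\Gamma+B).\tag{10}$$
By (3),
$$H=-\sum_k\Big\langle\bar\delta_k,\;c_kh_k+\sum_{s\in\omega_k}x_{ks}(\bar r_s^0-\bar r_s^{k-1})\Big\rangle\le\sqrt{H/\mu}\,(\Gamma+V).$$
Hence $\mu H\le2T_0^2(\Gamma^2+B^2)$, and (10) yields
$$H'\le\Big(1-\frac\mu{2T_0^2}\Big)H+2B^2 .\tag{11}$$

*Step 2: the new disagreement.* We have $\sum_sx_{ks}(a_{ks}-x_{ks}\bar\delta'_k)=0$ and $|Np_{ij}-1|\le\eta$. Therefore (5) implies
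$$\sqrt{c_k}\|z'_{ik}\|\le2\eta\Big(\sum_{s\in\omega_k}\|a_{ks}-x_{ks}\bar\delta'_k\|^2\Big)^{1/2}+\sqrt{c_k}\,\phi .$$
The vector $\bar\delta'_k$ minimizes the sum on the right, so we may replace it by $\bar\delta_k$. The summands then become $\|\Pi_k\bar r_s^{k-1}+b_{ks}\|^2$. By (10), $\Gamma\le\sqrt H+B$, and so
$$Z'\le2\eta T_0\big(\sqrt{T_0H}+V+B\big)+O(\phi)\le4\eta T_0^2(\sqrt H+B)+O(\phi).$$
Condition (1) says that $4\eta T_0^2\le\sqrt\mu/(15T_0)\le1/15$. Substituting (9) and rearranging,
$$Z'\le\frac{\sqrt\mu}{14T_0}(\sqrt H+2Z)+O(\phi).\tag{12}$$

*Step 3: conclusion.* Take $\bar\Delta=0$. Then (9), (11), and (12) give $\sqrt{H'}+Z'=O(|\Delta|+\phi)$. This bounds all $\delta'_{ik}$ by A3, and then all $a_{ks}$ and $r_s$ by (3), (4), and (6). So there is a sweep bound polynomial in $L$.

Now let $\phi=0$, allow any splitting, and put $\mathcal E=H+32Z^2$. We have $2B^2\le16Z^2+4Z'^2$ and $(\sqrt H+2Z)^2\le\frac98\mathcal E$. Hence
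$$\mathcal E'\le\Big(1-\frac\mu{2T_0^2}\Big)H+16Z^2+36Z'^2\le\Big(1-\frac\mu{2T_0^2}+\frac{81\mu}{392T_0^2}\Big)\mathcal E\le\Big(1-\frac\mu{4T_0^2}\Big)\mathcal E .$$
Iterate, using each output splitting as the next input splitting. The initial choice $\bar\Delta=0$ gives $\mathcal E=O(|\Delta|^2)$, and $|\Delta|^2=O(\mathcal E)$ holds for every splitting. The theorem follows. ∎

## Appendix C: Proof of Theorem 6

*Step 1: choice of two sites.* Multiplying $P$ by $N$ does not change (5). In this appendix we use the rescaled entries, so $p_{ij}\in[1/2,3/2]$.

Let $\vartheta_{ij}=p_{ii}p_{jj}-p_{ij}^2$. Then $|p_{ij}-\sqrt{p_{ii}p_{jj}}|\le|\vartheta_{ij}|$. The rescaled matrix is thus within $N\max|\vartheta_{ij}|$ of a rank-one matrix in operator norm. Its second singular value is $N\lambda^{T_c}$. After relabeling the sites, $\vartheta=\vartheta_{12}$ therefore satisfies
$$\lambda^{T_c}\le|\vartheta|\le2 .$$
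Put $\tau=1-\vartheta/6\in[2/3,4/3]$.

*Step 2: the instance.* Let $n=2T_0+3$ and $K=n+1$. Take $d_1,\dots,d_n$ orthonormal and $d_K=(d_4+\dots+d_n)/\sqrt{2T_0}$. The only linear dependence involves $2T_0+1$ atoms, so A2 holds.

For now we allow zero coefficients inside the sets $I_s$. With $D$ and these sets fixed, $\mu$ and $\Lambda$ are defined and continuous in the coefficients as long as all $c_k>0$. The core samples are
$$\text{site 1: }\ d_1+d_2,\ d_1\pm d_3;\qquad\text{site 2: }\ d_1+\tau d_2,\ d_2\pm d_3 .$$
Fix disjoint sets $J_1,J_2\subset\{4,\dots,n\}$ of size $T_0-2$. Include each core sample twice, scaled by $1/\sqrt2$, with its support padded once by $J_1$ and once by $J_2$. For each $k\ge4$ and each $T_0$-set $I\ni k$, also give site 1 the sample $d_k$ with $I_s=I$.

The core samples contribute to $H$ a form in $(\delta_1,\delta_2,\delta_3)$ that separates over the coordinates $d_1,\dots,d_n$.

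- In coordinate $d_3$, its matrix is $u_1u_1^{\mathsf T}+u_2u_2^{\mathsf T}$, where $u_1=(1,1)^{\mathsf T}$ and $u_2=(1,\tau)^{\mathsf T}$. The least eigenvalue is at least the determinant divided by the trace, which is $(1-\tau)^2/(3+\tau^2)\ge\vartheta^2/180$.
- In every other coordinate, the samples $d_1\pm d_3$ and $d_2\pm d_3$ make the least eigenvalue at least $1$.

Also $c_1,c_2,c_3\le5$. For $k\ge4$, the contribution is $\sum_{I\ni k}\|\Pi_I\delta_k\|^2$, which depends only on $T_0$. It is positive definite on $d_k^\perp$: by A2, two supports that share only $k$ have spans that meet only in $\mathbb Rd_k$. Hence $\mu\ge2c\vartheta^2$ for some $c=c(T_0)>0$.

*Step 3: an eigenvalue above one.* For $i,k\in\{1,2\}$, let $\alpha_{ik}=\langle\delta_{ik},d_3\rangle$ and $\alpha_i=(\alpha_{i1},\alpha_{i2})^{\mathsf T}$. Samples that use atom 3 have residuals orthogonal to $d_3$ after (3). So (3)–(6) update these four numbers autonomously, first for $k=1$ and then for $k=2$, by
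$$\alpha_{ik}\leftarrow\frac1{\pi_{ik}}\sum_{j=1}^2p_{ij}\big(c_{jk}\alpha_{jk}-(u_j)_k\langle u_j,\alpha_j\rangle\big),\qquad(c_{jk})=\begin{bmatrix}3&1\\1&2+\tau^2\end{bmatrix}.\tag{13}$$
Call this map $\Lambda_0$, and let $J$ be the map that applies (13) for both values of $k$ simultaneously. The matrices $I-\Lambda_0$ and $I-J$ differ by a unit triangular factor, so they have the same determinant.

Multiply row $(i,k)$ of $I-J$ by $\pi_{ik}$. Then, for each $k$, multiply the corresponding pair of rows by the inverse of $(p_{ij})_{i,j\le2}$. These operations multiply the determinant by $\vartheta^{-2}\prod\pi_{ik}>0$. Ordered by site, the result is
$$\begin{bmatrix}u_1u_1^{\mathsf T}+F_2&-F_2\\-F_1&u_2u_2^{\mathsf T}+F_1\end{bmatrix},\qquad F_i=\frac{p_{12}}\vartheta\operatorname{diag}(\pi_{i1},\pi_{i2}).$$
Here $\det F_i>0$. Put $v_1=F_2^{-1}u_1$ and $v_2=F_1^{-1}u_2$. After multiplying the block rows by $F_2^{-1}$ and $F_1^{-1}$, the determinant becomes
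$$\det\big((I+v_1u_1^{\mathsf T})(I+v_2u_2^{\mathsf T})-I\big)=\det[v_1\ v_2]\det[u_1\ u_2].$$
Consequently, $\det(I-\Lambda_0)$ has the sign of
$$(\tau-\varrho)(\tau-1),\qquad\varrho=\frac{\pi_{12}\pi_{21}}{\pi_{11}\pi_{22}}.$$

The $2\times2$ matrix $(\pi_{ik})$ is the product of $(p_{ij})$ and $(c_{jk})$. Since $\pi_{11}\le6$ and $\pi_{22}\le\frac32(3+\tau^2)$,
$$\frac{1-\varrho}\vartheta=\frac{3\tau^2+5}{\pi_{11}\pi_{22}}\ge\frac5{27}>\frac16=\frac{1-\tau}\vartheta .$$
Thus $\tau$ lies strictly between $\varrho$ and $1$, and $\det(I-\Lambda_0)<0$. It follows that $\Lambda_0$ has a real eigenvalue $z>1$.

*Step 4: common initializations excite it.* By (13), $\Lambda_0$ depends on its input only through $2\alpha_{11}-\alpha_{12}$ and $\alpha_{22}$. This pair takes every value on inputs with $\alpha_1=\alpha_2$. Some such input is therefore mapped to an eigenvector for $z$.

Extend it to a $\Delta$ that is the same at all sites. Then $|\Lambda^t\Delta|$ grows at least like $z^t$. Choose $\rho\in(1,z)$ that is not the modulus of an eigenvalue of $\Lambda$. The spectral projector $E$ for the eigenvalues of modulus greater than $\rho$ satisfies $E\Delta\ne0$.

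*Step 5: perturbation.* Both $E$ and $\mu$ vary continuously under small changes of the coefficients. Give every site the samples $\epsilon'd_k$ with $I_s=I$, for all $k$ and all $T_0$-sets $I\ni k$, where $\epsilon'>0$ is small. As in Step 2, the conditioning of each site's own data is now positive. Finally, replace the zero coefficients inside the supports by sufficiently small nonzero numbers. Then A1–A3 hold at every site, $\mu\ge c\lambda^{2T_c}$, and still $E\Delta\ne0$. ∎

## Appendix D: Proof of Theorem 1

For $q$ uniform on the sphere and a unit vector $d$, we have $\Pr(|\langle q,d\rangle|\le x)\le\sqrt n\,x$. So in each iteration, conditionally on the past,
$$\Pr(\zeta>a)\le K\sqrt n/a .\tag{14}$$

*Part (a).* By Theorem 5, $|\Lambda^t\Delta|\le G(1-2\theta)^t|\Delta|$. The norm $|\Delta|_*=\sup_{t\ge0}(1-2\theta)^{-t}|\Lambda^t\Delta|$ lies between $|\Delta|$ and $G|\Delta|$, and $\Lambda$ contracts it by the factor $1-2\theta$. Put
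$$b_t=G(1-\theta)^t\varepsilon_0+GC_0\sigma/\theta .$$
Then $|\Delta^{(0)}|_*\le b_0$. Suppose $|\Delta^{(t)}|_*\le b_t$, and suppose the next iteration has $\zeta b_t\le\theta/(2GC_0)$. Theorem 4 applies and gives
$$|\Delta^{(t+1)}|_*\le(1-2\theta)b_t+GC_0(\sigma+b_t^2\zeta)\le(1-\theta)b_t+GC_0\sigma=b_{t+1}.$$
By (14), the condition on $\zeta$ fails for some $t<T_d$ with probability at most
$$\frac{2GC_0K\sqrt n}\theta\sum_{t<T_d}b_t\le C(\varepsilon_0+\sigma T_d).$$
All constants are bounded by fixed powers of $L$.

*Part (b).* Take the instance, the number $\rho$, and the projector $E$ of Theorem 6. For some $\kappa>0$, there are norms in which $\Lambda$ multiplies lengths by at least $\rho+\kappa$ on the range of $E$ and by at most $\rho-\kappa$ on its kernel. Let $|\Delta|_*$ be the larger of the norms of the two components. Let $\mathcal C$ be the cone on which $E\Delta$ attains this maximum.

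If $\Delta\in\mathcal C$ and $|\Delta'-\Lambda\Delta|_*\le\kappa|\Delta|_*$, then $\Delta'\in\mathcal C$ and $|\Delta'|_*\ge\rho|\Delta|_*$. By Theorem 4 and (14), the second hypothesis fails with conditional probability at most $C'|\Delta|_*$, where $C'$ does not depend on $T_p$.

Start from a nonzero point of $\mathcal C$, and stop at the first failure or when $|\Delta|>r$. Until then the norms grow geometrically, so the conditional failure probabilities sum to at most $C''r$. Hence $|\Delta|$ exceeds $r$ with probability at least $1-C''r$.

The common directions $\Delta$ with $E\Delta=0$ form a proper subspace. For any other common direction, $\Lambda^{t_0}\Delta$ lies in the interior of $\mathcal C$ for some $t_0$. From the start $\epsilon\Delta$, Theorem 4 and (14) show that $\Delta^{(t_0)}/\epsilon\to\Lambda^{t_0}\Delta$ in probability as $\epsilon\to0$. For small $\epsilon$, the iterates thus reach a nonzero point of $\mathcal C$ with probability at least $1-r$. This proves the claim with $C=C''+1$. ∎

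## Appendix E: Proof of Theorem 2

It suffices to prove $|\Lambda^t\Delta|\le G(1-2\theta)^t|\Delta|$ for some $G$, because the proof of Theorem 1(a) then applies unchanged.

An *edge field* is a family $u=(u_{ijk})$ with $u_{ijk}=u_{jik}\perp d_k$, indexed by the pairs with $w_{ij}>0$. It determines site errors $\delta_{ik}=\sum_jw_{ij}u_{ijk}$. By (7), every output of $\Lambda$ is determined in this way by the field
$$u'_{ijk}=\frac{m_{ik}g_{ik}+m_{jk}g_{jk}}{m_{ik}+m_{jk}} .$$
We may therefore assume that the input also comes from an edge field $u$. Define
$$\|u_k\|^2=\sum_{i,j}w_{ij}m_{ik}\|u_{ijk}\|^2,\qquad Q_k(u)=\sum_{i,j}w_{ij}m_{ik}\|u_{ijk}-\delta_{ik}\|^2 .$$
Let $\|u\|^2$ and $Q$ be their sums over $k$, and use the associated inner product on edge fields. Our Lyapunov function is $\mathcal E(u)=\|R^0\|_F^2+Q$, with $R^0$ given by (3).

*Step 1: descent.* The field $u'_k$ minimizes, over symmetric fields,
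$$\Phi_k(u)=\sum_{i,j}w_{ij}m_{ik}\|u_{ijk}-g_{ik}\|^2=Q_k(u)+\sum_im_{ik}\|\delta_{ik}-g_{ik}\|^2 ,$$
where the $g_{ik}$ are held fixed. Hence $\Phi_k(u)-\Phi_k(u')=\|u_k-u'_k\|^2$. By (4) and (7),
$$m_{ik}(g_{ik}-\delta_{ik})=\sum_{s\in\omega_k:\,i(s)=i}x_{ks}\Pi_kr_s^{k-1}.\tag{15}$$
Expand (6), and use (15) and $c_{ik}\le m_{ik}$. This gives
$$\|R^k\|_F^2\le\|R^{k-1}\|_F^2-\sum_{s\in\omega_k}\langle d_k,r_s^{k-1}\rangle^2+\sum_im_{ik}\big(\|\delta'_{ik}-g_{ik}\|^2-\|\delta_{ik}-g_{ik}\|^2\big).$$
Put $\gamma_k^2=\|u_k-u'_k\|^2+\sum_{s\in\omega_k}\langle d_k,r_s^{k-1}\rangle^2$ and $\Gamma^2=\sum_k\gamma_k^2$. Add $Q_k(u')-Q_k(u)$ to both sides, sum over $k$, and apply Lemma 3. We obtain
$$\mathcal E(u')\le\mathcal E(u)-\Gamma^2 .$$
Jensen's inequality also gives $\|R^k-R^{k-1}\|_F\le\gamma_k$.

*Step 2: size of the descent.* Test the optimality condition for $u'_k$ against $u_k$, and use (15):
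$$\langle u_k-u'_k,u_k\rangle=\sum_{i,j}w_{ij}m_{ik}\langle u_{ijk}-g_{ik},u_{ijk}\rangle=Q_k(u)-\sum_{s\in\omega_k}\langle x_{ks}\delta_{i(s)k},r_s^{k-1}\rangle .$$
By (3), $\|R^0\|_F^2=-\sum_{k,s}\langle x_{ks}\delta_{i(s)k},r_s^0\rangle$. Lemma 3 therefore gives
$$\mathcal E(u)=\langle u-u',u\rangle+\sum_k\sum_{s\in\omega_k}\langle x_{ks}\delta_{i(s)k},r_s^{k-1}-r_s^0\rangle\le T_0\Gamma\|u\| .$$

*Step 3: coercivity.* Write $\chi=\chi_1\chi_2$ for the two factors in the theorem, and let $\bar\delta_k=N^{-1}\sum_i\delta_{ik}$. The spectral gap of $W$ and the symmetry of $u$ give
$$(1-\lambda)\sum_i\|\delta_{ik}-\bar\delta_k\|^2\le\frac12\sum_{i,j}w_{ij}\|\delta_{ik}-\delta_{jk}\|^2\le\frac{2Q_k(u)}\beta .$$
So $U:=\sum_{i,k}m_{ik}\|\delta_{ik}-\bar\delta_k\|^2\le2\chi_1Q/(1-\lambda)$. By A3,
$$\mu\sum_kc_k\|\bar\delta_k\|^2\le H(\bar\Delta)\le2\|R^0\|_F^2+2T_0U .$$
Consequently,
$$\|u\|^2\le Q+2U+2\chi_2\sum_kc_k\|\bar\delta_k\|^2\le\frac{13\chi T_0}{\mu(1-\lambda)}\,\mathcal E(u).$$

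Steps 2 and 3 give $\Gamma^2\ge4\theta\mathcal E(u)$, so $\mathcal E(u')\le(1-4\theta)\mathcal E(u)$. By Step 3, $\sqrt{\mathcal E}$ is a norm on edge fields. It contracts by a factor of at most $1-2\theta$, as required. ∎

## Appendix F: Other Results

*Proof of Theorem 3.* Fix $i$ and $k$. In iteration $t$, condition on everything that precedes the draw of $q$ for atom $k$. Let $b$ be the current atom at site $i$, and put $M=\sum_jM_j$ and $A=\sum_jp_{ij}M_j$. Define
$$\psi_t=\operatorname{tr}\big((I-bb^{\mathsf T})A\big)/\operatorname{tr}A,$$
with $\psi_t=1$ if $A=0$.

Suppose $\psi_t\ge\psi>0$ and $A\ne0$. Scale $A$ to have trace one. Some unit vector $v\perp b$ then has $\|Av\|\ge\psi/n$. The sine of the angle between $b$ and the new atom $Aq/\|Aq\|$ is at least $|\langle Av,q\rangle|$. With conditional probability at least $1/2$, this is at least $\psi/(2n^{3/2})$. The same bound holds when $A=0$, since the new atom is then $q$.

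By Lévy's conditional Borel–Cantelli lemma [17, Sec. 12.15], adapted events almost surely occur infinitely often on the event that their conditional probabilities have infinite sum. Apply this for $\psi=1,1/2,1/3,\dots$. Almost surely on the event of convergence, we get $\psi_t\to0$.

Since $(\min_jp_{ij})M\preceq A\preceq M$, the matrix $M$ is eventually nonzero, and $M/\operatorname{tr}M$ tends to the projector onto the limit of atom $k$ at site $i$. The matrix $M$ does not depend on $i$, so the limits agree up to signs.

Every $T_0$ columns of the limit are independent, so the sparse codes remain bounded, and hence so does $M$. The residuals produced by Step 3 for atom $k$ therefore tend to zero. Once $\widehat D_i^{(t)}$ has rank $n$, every nonzero sample uses at least one atom. Its residual at the end of the sweep thus tends to zero, and so does its distance from the union of the spans of $T_0$ atoms. These spans converge, so the sample lies in one of their limits. ∎

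*Proof of Corollary 2.* For $\delta\perp d_k$ and a $T_0$-set $I\ni k$, A2 gives
$$\|\delta-\Pi_I\delta\|^2\le2\sum_{l\in I\setminus\{k\}}\langle d_l,\delta\rangle^2 .$$
The average of the right side over such $I$ is at most $2T_0\|D\|^2\|\delta\|^2/K\le\|\delta\|^2/2$. The random signs cancel the cross terms, so
$$\mathbb EH(\bar\Delta)\ge\frac{ST_0}{2K}\sum_k\|\delta_k\|^2 .$$
The form $H$ is a sum of independent positive semidefinite forms of norm at most $T_0$, on a space of dimension less than $nK$.

We use the matrix Chernoff bound [18]: for a sum of independent $d\times d$ positive semidefinite matrices of norm at most $R$ whose mean is $\succeq mI$, the least eigenvalue is below $m/2$ with probability at most $de^{-m/(8R)}$. It gives $H(\bar\Delta)\ge\frac{ST_0}{4K}\sum_k\|\delta_k\|^2$, except with probability $nKe^{-S/(16K)}$. In particular, every atom is used. By the scalar Chernoff bound, all $c_k\le2ST_0/K$, except with probability $Ke^{-ST_0/(3K)}$. On both events, $\mu\ge1/8$, and (1) gives the stated $T_c$. ∎
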